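# Approximating Spanning Trees with Hop Constraints between Root Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a variant of the hop constrained Steiner tree problem with multiple root nodes. Given an edge-weighted graph with $n$ nodes, $k$ roots and a hop limit $H$, we seek a cheapest spanning tree in which any two roots are at most $H$ hops apart. Connecting the roots first and attaching the other nodes afterwards costs at most twice the optimum. We ask whether this sequential design can be beaten.

For arbitrary nonnegative costs it cannot, unless P = NP. For every fixed $k\ge2$ and $0<\varepsilon<1$, the ratio $2-\varepsilon$ is NP-hard to attain, even if the hop limit may be exceeded by a factor $n^{1-\varepsilon}$. On complete graphs with metric costs, in contrast, we attain the ratio $1+\varepsilon$ in time $g(k,\varepsilon)$ times a fixed polynomial. This algorithm meets the hop limit exactly and needs no assumption on $H$ or on the dimension of the metric.

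*Keywords:* Spanning tree, Hop constraints, Approximation scheme, Inapproximability, Treewidth

## 1. Introduction

In many communication networks only a few connections are critical for delay. Replicated servers, for example, must synchronize over few hops, while ordinary nodes merely have to be connected. Gouveia, Leitner and Ljubić [12] introduced a framework for such requirements, with roots $R$, terminals $T$, and a set $T'$ of nodes that must be close to all roots. They developed integer programming models for $T'=T$ and $T'=T\cup R$. In their conclusions they also propose the variant with $T'=R$ and $V=T\cup R$, and leave open whether it is polynomially solvable for two roots.

We call this variant the *hop constrained backbone spanning tree problem* (HBSTP). An instance consists of a connected graph $G=(V,E)$ with $n$ nodes, rational costs $c_e\ge0$, a set $R\subseteq V$ of $k\ge2$ roots, and a limit $H\in\mathbb N$. A *backbone* is a subtree that contains $R$ and joins any two roots by at most $H$ edges. A spanning tree is *feasible* if it contains a backbone, and OPT is the minimum cost of a feasible tree. An instance is *metric* if $G$ is complete and $c$ satisfies the triangle inequality.

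The obvious approach is *sequential design*: build a cheapest backbone and extend it to a spanning tree as cheaply as possible. Heuristics of this kind were analyzed in [4] for two-level networks without hop limits, and the standard argument carries over.

**Lemma 1.** *On feasible instances, sequential design yields a tree of cost at most $2\,\mathrm{OPT}$ in time $3^k$ times a polynomial.*

*Proof.* A cheapest backbone costs at most OPT. Its extension costs at most as much as a minimum spanning tree, and hence at most OPT. A backbone has a central node ($H$ even) or edge ($H$ odd) within $\lfloor H/2\rfloor$ hops of all roots. For each choice of center we obtain a Steiner arborescence problem with $k$ terminals on a layered graph [13], which the Dreyfus–Wagner recursion [11] solves in the stated time. □

The factor 2 is approached even in the plane. Take equally spaced points on a very flat circular arc, with the two ends as roots and $H=n-2$. Sequential design buys the chord and then almost the whole arc, whereas an optimal backbone follows the arc. A good backbone must therefore also serve the other nodes. This leads to our question: *can an efficient algorithm that designs both parts jointly guarantee a ratio below 2?*

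Earlier approximation results mostly concern the case in which all nodes are hop constrained. For metric costs there is an $O(\log n)$-approximation [2] and, for fixed $H$, a constant-factor approximation [15]. For fixed $H$ there is also an approximation scheme in the Euclidean plane [18]. We know of no earlier ratio below 2 for the HBSTP, even with two roots and Euclidean costs.

The closest hardness result is that of D'Emidio et al. [10] on shortest paths that never re-enter a cluster of nodes. Plain NP-hardness of the HBSTP can be deduced from it by turning clusters into components of zero-cost edges, but this does not determine the approximation threshold.

*Our Contribution.* We obtain three kinds of results:

a) Arbitrary costs: For every fixed $k\ge2$, the ratio 2 is optimal unless P = NP, even with a large violation of the hop limit (Theorem 1.1).

b) Metric costs: The ratio $1+\varepsilon$ is attainable in time $g(k,\varepsilon)$ times a polynomial whose degree depends on neither $k$ nor $\varepsilon$ (Theorem 4.1). This holds even if each pair of roots has its own limit. The main step shows that every finite metric contains a graph of bounded treewidth along which a nearly optimal backbone can be routed (Theorem 3.1).

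c) Limits of the scheme: Unless P = NP, the function $g$ can be polynomial neither in $1/\varepsilon$ nor in $k$ (Lemma 2).

*Outline of the Paper.* The rest of this section states the hardness results, which are proved in the Appendix. Section 2 reformulates the metric problem, Section 3 reduces it to bounded treewidth, and Section 4 gives the algorithm. Section 5 concludes.

### 1.1. Computational Complexity

**Theorem 1.1.** *Fix $k\ge2$ and $0<\varepsilon<1$. Given a feasible instance with $k$ roots and costs in $\{0,1\}$, and a positive integer $\beta$, it is NP-hard to distinguish between the following cases:*

*a) $\mathrm{OPT}\le\beta$.*

*b) Every spanning tree in which any two roots are at most $n^{1-\varepsilon}H$ hops apart costs more than $(2-\varepsilon)\beta$.*

In particular, the two-root problem of [12] is not polynomially solvable unless P = NP. Under the same assumption, no polynomially solvable LP relaxation has a worst-case integrality gap below 2, whichever valid inequalities it includes.

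**Lemma 2.** *Unless P = NP, the metric HBSTP has*

*a) no fully polynomial approximation scheme, for any fixed $k\ge2$;*

*b) no polynomial approximation scheme if $k$ is part of the input, even for $H=4$.*

Table 1: Approximability of the HBSTP.

| Costs | Number of roots | Attainable ratio | Excluded unless P = NP |
|---|---|---|---|
| arbitrary | fixed $k\ge2$ | $2$ | $2-\varepsilon$, even with $n^{1-\varepsilon}H$ hops |
| metric | fixed $k\ge2$ | $1+\varepsilon$ | fully polynomial scheme |
| metric | part of the input | not studied here | polynomial scheme |

*Notation.* In Sections 2–4 all instances are metric, and each pair of roots $r,s$ may have its own limit $H_{rs}\in\mathbb N\cup\{\infty\}$. We write $c(u,v)$ for the cost of $\{u,v\}$, with $c(u,u)=0$, and $c(A)$ for the cost of an edge set $A$. We fix a minimum spanning tree $M$, so that $c(M)\le\mathrm{OPT}$. We assume $c(M)>0$, since otherwise all costs vanish and can be replaced by 1.

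For $\emptyset\ne U\subseteq V$, let $\mu(U)$ be the minimum cost of an edge set that connects every node to some node of $U$. The minimum is attained by a subset of $M$: contract $U$ and run Kruskal's algorithm, breaking ties in favor of $M$. If an edge set $A$ connects every node of $U$ to $U'$, then
$$\mu(U')\le\mu(U)+c(A).\tag{1}$$

## 2. Reformulation by Plans

We first separate the route of a backbone from the nodes at which it spends hops.

A *skeleton* is a tree $\Sigma$ with at most $2k-2$ nodes and $R\subseteq V(\Sigma)\subseteq V$. Its edges are oriented arbitrarily. A *plan* $\Pi$ on $\Sigma$ assigns to each edge $f=(a,b)$ of $\Sigma$ a sequence $v_1,\dots,v_l$ of nodes, in which some positions are *marked*. The sequence may be empty and may repeat nodes. Let $j_f$ be its number of marks, and put
$$\operatorname{len}(f)=c(a,v_1)+c(v_1,v_2)+\dots+c(v_l,b),$$
which is $c(a,b)$ if $l=0$.

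The set $U$ of *stops* consists of $V(\Sigma)$ and all nodes at marked positions. The *value* of the plan is
$$\operatorname{val}(\Pi)=\sum_f\operatorname{len}(f)+\mu(U).$$
The plan is *feasible* if, for all distinct roots $r,s$, the sum of $j_f+1$ along the $r$–$s$ path of $\Sigma$ is at most $H_{rs}$. Any change of the sequences that increases no $j_f$ preserves feasibility.

**Lemma 3.** *A feasible plan $\Pi$ can be turned in polynomial time into a feasible tree of cost at most $\operatorname{val}(\Pi)$. Conversely, a feasible instance has a feasible plan of value at most* OPT.

*Proof.* Delete all unmarked positions and all positions holding a node of $\Sigma$. Of every other stop, keep a single occurrence in the whole plan. The set $U$ is unchanged, and neither $\operatorname{len}(f)$ nor $j_f$ increases. The sequences now describe a subdivision of $\Sigma$ with node set $U$, which is a backbone. An inclusion-minimal edge set attaining $\mu(U)$ extends it to a spanning tree.

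Conversely, take the smallest subtree of an optimal tree that contains $R$. Its leaves are roots, so at most $k-2$ of its nodes have degree at least three. These nodes and the roots form a skeleton. Use the inner nodes of the connecting paths as sequences, and mark all of them. The remaining edges of the optimal tree cost at least $\mu(U)$. □

From now on let $0<\eta\le1/2$ be rational. The next lemma shows that few skeletons need to be considered.

**Lemma 4.** *In polynomial time one can compute a set $Z$ of at most $k+2k/\eta$ nodes such that, if the instance is feasible, some feasible plan has $V(\Sigma)\subseteq Z$ and value at most $\mathrm{OPT}+10k\eta\,c(M)$.*

*Proof.* Choose a maximal set of nodes with pairwise distances above $\eta c(M)$. It has at most $2/\eta$ elements, because some tour through them costs at most $2c(M)$. Assigning every node to a nearest chosen node splits $V$ into parts of diameter at most $2\eta c(M)$. Let $Z$ consist of $R$ and of $k$ non-root nodes from each part, or all of them if there are fewer.

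In the plan of Lemma 3, move the non-root skeleton nodes to distinct nodes of $Z\setminus R$ in their own parts. Keep all sequences and marks. Each of the fewer than $2k$ lengths grows by at most $4\eta c(M)$. By (1), the term $\mu$ grows by at most $2k\eta c(M)$. □

A *clustering* $\mathcal X$ is a partition of $V$ into *cells* $X$, each with a *representative* $z_X\in X$. We put
$$r_X=\max_{v\in X}c(v,z_X),\qquad \operatorname{rad}(\mathcal X)=\sum_{X\in\mathcal X}r_X.$$
The following lemma moves a plan onto the representatives. Its loss does not depend on how often a cell is visited.

**Lemma 5.** *Let $\mathcal X$ be a clustering. Every plan can be changed, keeping its skeleton and increasing no $j_f$, so that:*

*a) its value grows by at most $6k\operatorname{rad}(\mathcal X)$;*

*b) each sequence consists of distinct representatives;*

*c) if $z_X,z_Y$ are consecutive in a new sequence, then the old sequence had two consecutive entries in $X$ and $Y$.*

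*Proof.* Cut each nonempty sequence into blocks. The first block runs from the first entry to the last entry lying in the same cell, and the remainder is cut in the same way. Thus block $i$ begins and ends in one cell $X_i$, and the cells $X_i$ are distinct. Replace block $i$ by the single entry $z_{X_i}$, marked exactly if the block contained a mark. This gives b) and c) and does not increase $j_f$.

Let $\lambda_i$ be the total cost of the steps inside block $i$. By the triangle inequality, the new length is at most
$$\operatorname{len}(f)+\sum_i(2r_{X_i}-\lambda_i).$$
Suppose block $i$ contained a mark. Its steps, together with the edge from its first entry to $z_{X_i}$, connect its old stops to the new stop $z_{X_i}$ at cost at most $\lambda_i+r_{X_i}$. By (1), each skeleton edge therefore adds at most $3\sum_i r_{X_i}\le3\operatorname{rad}(\mathcal X)$ to the value. There are fewer than $2k$ such edges. □

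A small excess of hops can also be removed cheaply.

**Lemma 6.** *In any plan one can delete marks so that every $j_f$ becomes $\lceil j_f/(1+\eta)\rceil$ and the value grows by a factor of at most $1+\eta$.*

*Proof.* For $f=(a,b)$, associate with each mark the edge to the preceding marked node, or to $a$ for the first mark. These $j_f$ edges cost at most $\operatorname{len}(f)$ in total. Delete the marks with the cheapest edges. At most $\eta j_f$ marks are deleted, so their edges cost at most $\eta\operatorname{len}(f)$. These edges connect every lost stop to a remaining one, and (1) applies. □

## 3. Reduction to Bounded Treewidth

For a graph $\Gamma$ on $V$, a *$\Gamma$-plan* is a plan in which every nonempty sequence is a simple path of $\Gamma$. We prove the following theorem by means of two clustering lemmas.

**Theorem 3.1.** *Given a metric instance and $\eta$, one can compute in polynomial time a graph $\Gamma$ on $V$ that contains $M$, has treewidth $2^{O(\log^2(1/\eta))}$, and has the following property. For every plan $\Pi$ there is a $\Gamma$-plan on the same skeleton, with no larger $j_f$, whose value is at most*
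$$(1+\eta)\big(\operatorname{val}(\Pi)+12k\eta\,c(M)\big).$$

The graph $\Gamma$ depends neither on the roots nor on the hop limits. Its construction follows Klein's pattern of building a light spanner and then contracting it [16]. General metrics have no light spanners, so we first pass to a subset of low doubling dimension. Separating regions in which the spanning tree is dense is also an idea of Bartal et al. [5], who assume low dimension from the outset.

A metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half its radius. We use two published results.

**Light spanners** (Borradaile, Le and Wulff-Nilsen [7]). *For a finite metric of doubling dimension $d$, the greedy algorithm builds a graph that preserves all distances within a factor $1+\eta$ and costs at most $\eta^{-O(d)}$ times as much as a minimum spanning tree.*

**Linear growth** (Campbell et al. [8]). *Let $\alpha\ge1$. If, for every positive integer $r$, each subgraph of radius at most $r$ of a graph has at most $\alpha r$ nodes, then the graph has treewidth at most $49\alpha^2+30\alpha$.*

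### 3.1. Reducing the Dimension

**Lemma 7.** *For every integer $K\ge1$ one can compute in polynomial time a clustering $\mathcal X$ with $\operatorname{rad}(\mathcal X)\le2c(M)/K$ whose representatives form a metric of doubling dimension at most $\log_2(5K)$.*

*Proof.* View each edge $e$ of $G$ as a segment of length $c_e$. By the triangle inequality, the shortest-path distance in the resulting space agrees with $c$ on $V$. Let $B(x,r)$ denote its closed balls. For $x\in V$, the length of $M$ inside $B(x,r)$ is
$$m(x,r)=\sum_{\{u,v\}\in M}\min\big\{c(u,v),\ (r-c(x,u))^++(r-c(x,v))^+\big\}.$$
This function of $r$ is bounded, continuous and piecewise linear with $O(n)$ pieces. We can therefore compute
$$\rho(x)=\max\{r\ge0: m(x,r)\ge Kr\}.$$

We now proceed as in Vitali's covering lemma. Repeatedly pick an unassigned node $x$ with largest $\rho(x)$, and make it the representative of all unassigned nodes within distance $2\rho(x)$. Let $W$ be the set of representatives. Distinct $x,y\in W$ satisfy
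$$c(x,y)>2\max\{\rho(x),\rho(y)\}.\tag{2}$$
Hence the balls $B(x,\rho(x))$, $x\in W$, are disjoint, and $K\sum_{x\in W}\rho(x)\le c(M)$. This proves the bound on $\operatorname{rad}(\mathcal X)$.

Let $x\in W$ and $r>0$. Let $Y$ be a maximal subset of $W\cap B(x,r)$ with pairwise distances above $r/2$. The balls of radius $r/2$ around $Y$ cover $W\cap B(x,r)$, so it suffices to show $|Y|\le5K$.

We may assume $|Y|\ge2$. Then $B(x,r)$ contains a representative other than $x$, and (2) gives $r>\rho(x)$. The balls $B(y,r/4)$, $y\in Y$, are disjoint and lie in $B(x,5r/4)$. Each contains a length of at least $r/4$ of $M$, since $M$ joins its center to a node outside it. Consequently
$$|Y|\,r/4\le m(x,5r/4)<5Kr/4.\qquad\square$$

### 3.2. Contracting Balls of Fast Growth

For a graph $F$ on $V$ and a clustering $\mathcal Y$, let $F/\mathcal Y$ be the simple graph on the cells in which two cells are adjacent if an edge of $F$ joins them.

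**Lemma 8.** *Let $F$ be a connected spanning subgraph of $G$ and let $K\ge1$ be an integer. In polynomial time one can compute a clustering $\mathcal Y$ such that $\operatorname{rad}(\mathcal Y)\le4c(F)/K$, at most $K$ edges of $F$ leave each cell, and $F/\mathcal Y$ has treewidth $O(K^2)$.*

*Proof.* Put $\tau=c(F)/|E(F)|$ and subdivide each edge $e$ into $\lfloor c_e/\tau\rfloor+1$ edges. The resulting unweighted graph $F'$ has at most $2|E(F)|$ edges, and $c(u,v)\le\tau\operatorname{dist}_{F'}(u,v)$ for all $u,v\in V$.

Starting from $F'$, repeat the following step as long as possible. Find a node $x$ and an integer $r\ge1$ such that more than $Kr$ edges of the current multigraph have an end at distance less than $r$ from $x$. Contract these edges, deleting loops and keeping parallel edges. Each step removes more than $Kr$ edges, so the values $r$ sum to at most $2|E(F)|/K$.

Every current node stands for a connected set of nodes of $F'$, which we call a *region*. The diameter of a region in $F'$ is at most twice the sum of the values $r$ of the steps that formed it. Indeed, any two regions merged in one step are joined by a simple path of at most $2r$ contracted edges. This path passes through each merged region at most once, so the claim follows by induction.

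Let the cells be the nonempty intersections of the final regions with $V$, with arbitrary representatives. Then
$$\operatorname{rad}(\mathcal Y)\le\tau\cdot4|E(F)|/K=4c(F)/K.$$

In the final multigraph all degrees are at most $K$, by the case $r=1$. A breadth-first search tree shows that every ball of radius $r$ has at most $Kr+1\le(K+1)r$ nodes. By the linear growth theorem, the treewidth is $O(K^2)$.

Regions are connected. Hence a region that contains an inner node of a subdivided edge either contains an end of that edge or lies entirely inside it. The edges of $F$ between different cells thus give edge-disjoint paths in the final multigraph. The inner nodes of each such path belong to no other path and contain no node of $V$. It follows that at most $K$ edges of $F$ leave each cell, and that $F/\mathcal Y$ is a minor of the final multigraph. □

### 3.3. Proof of Theorem 3.1

Apply Lemma 7 with $K_1=\lceil2/\eta\rceil$. This gives a clustering $\mathcal X$ with $\operatorname{rad}(\mathcal X)\le\eta c(M)$, whose set $W$ of representatives has doubling dimension $O(\log(1/\eta))$. Let $S$ be the greedy $(1+\eta)$-spanner of $W$, and put $F=M\cup S$. A minimum spanning tree of $W$ costs at most $2c(M)$, so
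$$c(F)\le2^{O(\log^2(1/\eta))}c(M).$$
Apply Lemma 8 to $F$ with $K_2=\lceil4c(F)/(\eta c(M))\rceil$. This gives a clustering $\mathcal Y$ with $\operatorname{rad}(\mathcal Y)\le\eta c(M)$. Define
$$\Gamma=M\cup\big\{\{z_X,z_Y\}: X,Y\in\mathcal Y\text{ adjacent in }F/\mathcal Y\big\}.$$

To bound the treewidth, define the *ports* of a cell $X\in\mathcal Y$ as $z_X$ and the ends in $X$ of the edges of $F$ leaving $X$. A cell has at most $K_2+1$ ports. In a tree decomposition of $F/\mathcal Y$ of width $O(K_2^2)$, replace every cell by its ports. This covers all edges of $\Gamma$ between different cells.

The edges inside a cell $X$ belong to $M$ and form a forest. Take a decomposition of this forest of width at most one, add the ports of $X$ to all its bags, and attach it to a bag that contained $X$. The result is a tree decomposition of $\Gamma$ of width $O(K_2^3)=2^{O(\log^2(1/\eta))}$.

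Now let $\Pi$ be a plan. We change it in three steps.

1. Apply Lemma 5 to $\mathcal X$. All entries then lie in $W$.
2. Between any two consecutive entries, insert the inner nodes of a shortest path of $S$, unmarked. The stops are unchanged, and consecutive entries become adjacent in $F$.
3. Apply Lemma 5 to $\mathcal Y$. By b) and c), the result is a $\Gamma$-plan.

No step increases any $j_f$. Steps 1 and 3 each add at most $6k\eta c(M)$ to the value, and step 2 multiplies it by at most $1+\eta$. □

## 4. Approximation Scheme

**Theorem 4.1.** *There is a deterministic algorithm that, given a metric instance with $k$ roots, arbitrary limits $H_{rs}$, and a rational $0<\varepsilon\le1$, returns a feasible tree of cost at most $(1+\varepsilon)\mathrm{OPT}$ or correctly reports infeasibility. Its running time is $g(k,\varepsilon)$ times a fixed polynomial in the input length, for some function $g$.*

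It remains to optimize over $\Gamma$-plans. Counting marks exactly would take time $n^{O(k)}$. We avoid this with rounded counters on a shallow tree decomposition, a technique due to Lampis [17].

**Lemma 9.** *Let $\Sigma$ be a skeleton and let $\Gamma\supseteq M$ have treewidth $w$. In time $g_0(k,w,\eta)$ times a fixed polynomial one can compute a list of plans on $\Sigma$ with the following property. For every $\Gamma$-plan $\Pi$ on $\Sigma$, the list contains a plan $\Pi'$ with $\operatorname{val}(\Pi')\le\operatorname{val}(\Pi)$ and $j'_f\le(1+\eta)j_f$ for all $f$.*

*Proof.* For each edge $f=(a,b)$ of $\Sigma$, add to $\Gamma$ copies $a_f,b_f$ of $a,b$. Join them to each other and to all of $V$, with the costs inherited from $a$ and $b$. Also add a node $o$, joined to all of $V$ at cost zero. A *configuration* consists of:

- for each $f$, a simple $a_f$–$b_f$ path $P_f$ with inner nodes in $V$, and a set $U_f$ of marked inner nodes;
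- a connected spanning edge set $A$ on $V\cup\{o\}$ that uses $\{o,v\}$ only if $v$ lies in $V(\Sigma)$ or in some $U_f$.

Its cost is $c(A)+\sum_fc(P_f)$. The pairs $(P_f,U_f)$ describe exactly the $\Gamma$-plans. Since $M\subseteq\Gamma$, the cheapest configuration belonging to a plan costs exactly the value of that plan.

By [6], a rooted binary tree decomposition of $\Gamma$ with width at most $3w+2$ and $h=O(\log n)$ levels can be computed within the stated time. Add the fewer than $4k$ new nodes to every bag. Assign each node and each edge to the topmost bag containing it.

The *part* of a configuration at a bag consists of its edges assigned to that bag or its descendants, and of its marks on the nodes of these bags. The *state* of a part records:

- for each $f$, the degrees and marks of the bag nodes in the partial path $P_f$, and which of them it connects;
- which bag nodes are connected by the partial set $A$;
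- for each $f$, a counter $\hat\jmath_f$.

The counter is the sum of the children's counters and the number of nodes of $U_f$ assigned to the bag, rounded up to the set $\{0\}\cup\{(1+\theta)^i:i\ge0\}$, where $\theta=\eta/(2h)$. At the top bag we thus have
$$j_f\le\hat\jmath_f\le(1+\theta)^hj_f\le(1+\eta)j_f.\tag{3}$$

We combine parts bottom-up, requiring them to agree on the marks of common nodes. A combination is rejected in any of the following cases:

- Some partial $P_f$ contains a cycle or has a node of degree above two.
- A node $v\in V$ assigned to the bag has degree one in some $P_f$, lies in $U_f$ but not on $P_f$, or uses a forbidden edge $\{o,v\}$.
- A component of the partial set $A$, possibly an isolated node, contains no node of the bag.

At the top bag we also require that $a_f$ and $b_f$ have degree one in $P_f$, and that $A$ is connected. The accepted objects are exactly the configurations.

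These tests and the new state depend only on the children's states and the choices made at the bag. It therefore suffices to keep one cheapest part for each state. A counter takes $O(\log^2n/\eta)$ values, and the remaining data are bounded in terms of $k$ and $w$. Since $(\log n)^{O(k)}$ is at most $n$ times a function of $k$, the time bound follows.

We output the plans kept at the top bag. Given $\Pi$, let $\Pi'$ be the plan kept for the state of the cheapest configuration of $\Pi$. Then $\operatorname{val}(\Pi')\le\operatorname{val}(\Pi)$, and (3) gives $j'_f\le\hat\jmath_f\le(1+\eta)j_f$. □

*Proof of Theorem 4.1.* Put $\eta=\varepsilon/(50k)$. Compute $Z$ by Lemma 4 and $\Gamma$ by Theorem 3.1. For each skeleton with nodes in $Z$, compute the list of Lemma 9 and apply Lemma 6 to all its plans. Among the resulting feasible plans, convert one of least value into a tree by Lemma 3. If there is none, report infeasibility. Both $|Z|$ and the treewidth of $\Gamma$ are bounded in terms of $k$ and $\varepsilon$, which gives the running time.

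Suppose the instance is feasible. By Lemma 4, Theorem 3.1 and $c(M)\le\mathrm{OPT}$, one of the skeletons carries a feasible $\Gamma$-plan $\Pi$ with
$$\operatorname{val}(\Pi)\le(1+\eta)(1+22k\eta)\,\mathrm{OPT}.$$
Let $\Pi'$ be the corresponding plan of Lemma 9. Since $j_f$ is an integer, $\lceil j'_f/(1+\eta)\rceil\le j_f$. Lemma 6 therefore turns $\Pi'$ into a feasible plan, and its value is at most
$$(1+\eta)^2(1+22k\eta)\,\mathrm{OPT}\le e^{23k\eta}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

## 5. Conclusions

For a fixed number of roots, and assuming P ≠ NP, we determined how well the HBSTP can be approximated. With arbitrary costs no polynomial algorithm has a better worst-case ratio than sequential design. On metric instances, joint design comes arbitrarily close to the optimum.

Two questions remain open: a) The function $g$ is far too large for practical use. Is a single-exponential dependence on $k$ possible for fixed $\varepsilon$? b) Our scheme needs shortcuts in a complete graph, while our reduction does not produce planar graphs. Can the ratio 2 be beaten on planar graphs with arbitrary costs?

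## Appendix

We reduce from LABEL COVER. An instance consists of a bipartite graph with sides $I,J$, edge set $Q$ and no isolated nodes, a label set $L$, and maps $\pi_e:L\to L$ for $e\in Q$. A labeling $\sigma:I\cup J\to L$ *satisfies* the edge $e=uv$, with $u\in I$ and $v\in J$, if $\pi_e(\sigma(u))=\sigma(v)$.

By [3, 20], for every $\delta>0$ there is a fixed set $L$ for which it is NP-hard to distinguish two cases. In a *yes-instance* some labeling satisfies all edges. In a *no-instance* every labeling satisfies at most $\delta|Q|$ edges.

We first build edge-colored multigraphs $D_d$ with end nodes $s,t$. The basic gadget is a form of the set cover gadget of [19], and we compose it recursively in the spirit of [14] and [9]. The latter paper shows that the number of colors on a path of an acyclic digraph cannot be approximated within any constant unless P = NP. We need in addition that a good path contains every color exactly once.

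Let $C=Q\times\{0,1\}^L$. For $u\in I$, $v\in J$ and $a\in L$, put
$$C(u,a)=\{(e,x)\in C:u\in e,\ x_{\pi_e(a)}=1\},\qquad C(v,a)=\{(e,x)\in C:v\in e,\ x_a=0\}.$$
For each node $y\in I\cup J$, connect $|L|$ paths in parallel. The path for label $a$ has one edge of each color in $C(y,a)$. Connecting these bundles in series gives $D_1$. Its simple $s$–$t$ paths correspond to labelings, and each has $\sum_y\deg(y)2^{|L|-1}=|C|$ edges.

Let $D_0$ be a single edge, colored by the empty word. For $d\ge1$, obtain $D_d$ from $D_1$ by replacing each edge of color $\gamma$ with a copy of $D_{d-1}$ whose colors are prefixed by $\gamma$. A simple $s$–$t$ path that enters a copy at one end must leave it at the other. It therefore projects to a simple path of $D_1$ and crosses each copy on that path. By induction, every simple $s$–$t$ path of $D_d$ has exactly $|C|^d$ edges, which is also the number of colors.

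**Lemma 10.** *Let $m\ge2$ be an integer, $\delta=1/(2m^2)$ and $q=4^{-m}/2$.*

*a) For a yes-instance, some simple $s$–$t$ path of $D_d$ contains every color.*

*b) For a no-instance, any $j\ge1$ simple $s$–$t$ paths of $D_d$, not necessarily distinct, together contain at most a fraction $j/m+(1-q)^d$ of the colors.*

*Proof.* a) Let $\sigma$ satisfy all edges. For $e=uv$, each color $(e,x)$ lies in exactly one of $C(u,\sigma(u))$ and $C(v,\sigma(v))$. So the path of $\sigma$ in $D_1$ contains every color. Use this path at all levels of the recursion.

b) We use induction on $d$. The claim is trivial if $d=0$ or $j\ge m$. Otherwise, let $\sigma_1,\dots,\sigma_j$ be the labelings given by the projections of the paths to $D_1$. Let $j_\gamma$ count the edges of color $\gamma$ on these projections, with multiplicity. Then $\sum_\gamma j_\gamma=j|C|$.

For each pair $(i,i')$, the labeling that uses $\sigma_i$ on $I$ and $\sigma_{i'}$ on $J$ satisfies at most $\delta|Q|$ edges. Since $j^2\delta\le1/2$, for at least half of the edges $e=uv$ the sets
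$$\{\pi_e(\sigma_i(u)):i\le j\}\quad\text{and}\quad\{\sigma_i(v):i\le j\}$$
are disjoint. For such an edge, $j_{(e,x)}=0$ whenever $x$ is 0 on the first set and 1 on the second. This holds for at least a fraction $4^{-j}$ of all $x$. Hence $j_\gamma=0$ for at least $q|C|$ colors $\gamma$.

The colors with prefix $\gamma$ are collected by $j_\gamma$ paths through identically colored copies of $D_{d-1}$. By induction, the total fraction of colors collected is at most
$$\frac1{|C|}\sum_{\gamma:\,j_\gamma>0}\Big(\frac{j_\gamma}m+(1-q)^{d-1}\Big)\le\frac jm+(1-q)^d.\qquad\square$$

*Proof of Theorem 1.1.* Put $m=p=\lceil4/\varepsilon\rceil$, take $\delta$ and $q$ as in Lemma 10, and choose $d\ge1$ with $(1-q)^d\le\varepsilon/4$. These numbers are constants, so $D_d$ has polynomial size. Let $N=|C|^d$. We construct $G$ as follows.

1. Replace each edge of $D_d$ by a path of $p+1$ edges of cost 1. If the edge has color $\gamma$, the $i$-th inner node of this path is put into *class* $(\gamma,i)$. The original nodes of $D_d$ form one further class.
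2. Attach $k-2$ leaves to $s$ by edges of cost 0. The roots are $s$, $t$ and these leaves. Let $n_0$ be the number of nodes so far, and put $\Lambda=n_0^{\lceil3/\varepsilon\rceil}$.
3. For each class add a hub node. Join it to each member of the class by a separate path of $\Lambda$ edges of cost 0.

No class is empty: a color $(e,x)$ of $D_1$ with $e=uv$ lies in some $C(v,a)$ if $x$ has a zero entry, and in every $C(u,a)$ otherwise. The zero-cost edges form a spanning forest with one component for each class.

Set $\beta=(p+1)N$ and $H=\beta+1$. Every simple $s$–$t$ path of $D_d$ becomes a path with $\beta$ edges. Together with the leaves it forms a backbone, so the instance is feasible.

For a yes-instance, the path of Lemma 10 a) meets every class. It extends to a feasible spanning tree by zero-cost edges alone, and so $\mathrm{OPT}\le\beta$.

For a no-instance, consider a spanning tree whose $s$–$t$ path $P$ has at most $n^{1-\varepsilon}H$ edges. Since $n\le2n_0\Lambda$ and $H\le n_0$, we have
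$$n^{1-\varepsilon}H\le2n_0^2\Lambda^{1-\varepsilon}<2\Lambda.$$
A simple $s$–$t$ path that uses a zero-cost edge must pass through a hub and thus has at least $2\Lambda$ edges. Therefore $P$ is a subdivided path of $D_d$ and costs $\beta$.

By Lemma 10 b) with $j=1$, the path $P$ misses at least $(1-\varepsilon/2)N$ colors, and hence at least $p(1-\varepsilon/2)N$ classes. Contracting $P$ and all zero-cost edges leaves one node for $P$ and one for each missed class. The tree must connect these nodes by edges of cost 1 outside $P$. Its cost is thus at least
$$\beta+p(1-\varepsilon/2)N\ \ge\ \beta\big(1+(1-\varepsilon/4)(1-\varepsilon/2)\big)\ >\ (2-\varepsilon)\beta.\qquad\square$$

*Proof of Lemma 2.* a) Take an instance from the proof of Theorem 1.1 with $\varepsilon=1/2$, and put $K=\beta+1$. Add $K$ to the cost of every edge, and insert all missing edges at cost $2K$. All costs now lie in $[K,2K]$, so the instance is metric. It has a feasible tree of cost at most $(n-1)K+\beta$ exactly if the original instance has one of cost at most $\beta$. The costs are polynomially bounded integers, so a fully polynomial scheme would decide this question.

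b) We use the familiar connection with domination. Let $G_0$ be a cubic graph on $V$ with domination number $\nu$, so that $\nu\ge n/4$. Give its edges cost 1 and all other pairs cost 2. Set $R=V$ and $H=4$. Joining a minimum dominating set by a star and attaching every other node to a dominating neighbor shows $\mathrm{OPT}\le n-1+\nu$.

Conversely, root a feasible tree at a node $z$ within two hops of all nodes. Let $Y$ be the set of nodes whose parent edge has cost 2. The tree costs $n-1+|Y|$, and $Y$ together with $z$ and its three neighbors dominates $G_0$. A $(1+\varepsilon)$-approximate tree thus yields a dominating set of size at most $(1+5\varepsilon)\nu+4$. Solving small graphs by enumeration, we would obtain a polynomial approximation scheme for minimum dominating set in cubic graphs. This is impossible unless P = NP [1]. □
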